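# The Power of a Single Sample: Optimal Distributed Submodular Maximization in Constantly Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-monotone submodular objectives, the guarantees known in MapReduce are weaker than those of sequential algorithms. We show that distribution need cost nothing. Let $\alpha^*$ be the best ratio of any sequential algorithm that makes polynomially many value queries on sets small enough to fit on a machine. For cardinality constraints and for matroid constraints, we give a polynomial-time MapReduce algorithm with ratio $\alpha^*-\varepsilon$ that uses $O(1/\varepsilon)$ rounds and $\tilde O_\varepsilon(\sqrt{nk})$ memory per machine. No polynomial-query MapReduce algorithm beats $\alpha^*$, whatever its number of rounds. In particular, the best distributed ratio rises from $1/e$ to at least $0.401$. For a cardinality constraint we also reach $1/e$ in two rounds.

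## 1 Introduction

A function $f:2^V\to\mathbb R_{\ge0}$ is *submodular* if the gain from adding an element to a set can only shrink as the set grows. We study the problem

$$\max f(S)\quad\text{subject to } S\in\mathcal I,$$

where $\mathcal I$ is a cardinality constraint or a matroid of rank $k$ on $n=|V|$ elements. We do not assume that $f$ is monotone. Cut functions are not, and neither are summarization objectives that penalize redundancy.

When $V$ is spread over many machines, the dominant cost is the number of times they must synchronize. Barbosa, Ene, Nguyen and Ward [2] asked whether a few rounds can yield solutions that compete with centralized ones. For monotone functions the answer is yes, because the optimal sequential algorithms are greedy and can be parallelized [3]. For non-monotone functions, the sequential algorithms have kept improving and have grown more intricate, while the distributed guarantee has stayed at $1/e$.

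We close this gap without parallelizing any particular algorithm. We show that the mere *existence* of a sequential algorithm, whose queries fit on a machine, forces a constant-round distributed algorithm with the same ratio.

### 1.1 Background and Related Work

The two-round algorithm GreeDi [15] runs the greedy algorithm on each machine and again on the union of the outputs. On a random partition it achieves a constant ratio [2, 14]. For non-monotone functions, [2] obtains about $0.12$ under a cardinality constraint and $1/10$ under a matroid constraint.

The same authors [3] later raised these ratios to $0.232$ and $0.211$. They also asked for a generic way to carry sequential guarantees over to MapReduce. Their framework grows a pool of good elements over $O(1/\varepsilon)$ rounds and achieves $1/e-\varepsilon$, the best polynomial-time distributed guarantee we know of. It requires a consistency property that must be proved for each sequential algorithm separately; see also [7].

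In the sequential setting, Buchbinder and Feldman [5] achieve $0.401$. Feldman and Kuhnle [8] show that no polynomial-time value-oracle algorithm beats $8/17$, even under a cardinality constraint.

We reuse several ideas. The growing pool comes from [3], and filtering against a sample comes from [12, 13]. Our hard instances use the smoothing technique of Vondrák's symmetry gap [16]. The closest work in technique is the recent paper [1]. It studies the sequential threshold for continuous DR-submodular maximization, and it also combines linear programming duality with first-order conditions that conceal an optimum. We use none of its results.

### 1.2 Our Contribution

Fix one of two classes of constraints: cardinality constraints, or all matroids. A ratio $\alpha$ is *attainable* for the class if, for some $\delta\in(0,1/2]$, a randomized sequential algorithm does the following on all sufficiently large instances with $k\le n^\delta$:

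- it makes at most $n^{1/\delta}$ value queries;
- it queries only sets of at most $n^{1-\delta}$ elements;
- it returns a feasible set of expected value at least $\alpha\cdot\mathrm{OPT}$.

Its running time is unrestricted. Let $\alpha^*$ be the supremum of the attainable ratios for the class.

Every MapReduce algorithm with memory $n^{1-\Omega(1)}$ and polynomially many queries is such an algorithm, so its ratio is at most $\alpha^*$. Our main result, Theorem 11, is that **$O(1/\varepsilon)$ rounds and polynomial time suffice for ratio $\alpha^*-\varepsilon$.** The initial partition may be adversarial, and the data is never reshuffled or replicated.

| Constraint | Rounds | Previous ratio [3] | This paper |
|---|---|---|---|
| matroid | $O(1/\varepsilon)$ | $1/e-\varepsilon$ | $\alpha^*-\varepsilon$ (optimal), with $\alpha^*\ge0.401$ |
| cardinality | $O(1/\varepsilon)$ | $1/e-\varepsilon$ | $\alpha^*-\varepsilon$ (optimal), with $\alpha^*\ge0.401$ |
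| cardinality | 2 | $0.232$ | $1/e-o(1)$ |

*Table 1: Non-monotone submodular maximization in MapReduce.*

The proof has two parts. Section 2 turns any attainable ratio into a linear certificate: every fractional point $z$ either yields a good solution or exposes an improving direction $G(z)$. The main difficulty is that some optimal elements may be absent from every set that a machine evaluates. Section 3 runs gradient ascent along $G$ on one machine. The outcome can be summarized by $\tilde O_\varepsilon(k)$ elements, and this summary lets the other machines identify the few elements that could improve it.

The result has three limitations. We do not compute $\alpha^*$. The algorithm contains a finite table that depends only on $\varepsilon$; we prove that this table exists, and its size grows very quickly. Finally, we do not know whether a sequential algorithm can beat $\alpha^*$ by querying sets too large for any machine.

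### 1.3 Preliminaries

**MapReduce Model.** In each round, every machine computes on the elements it holds and then sends messages. It may query $f$ and $\mathcal I$ only on sets of elements that it holds. Memory is counted in elements, and we allow real arithmetic.

**Submodularity.** Write $f(e\mid S)=f(S+e)-f(S)$ and $\partial_ef(S)=f(S+e)-f(S-e)$. For a real $s$, let $s^+$ and $s^-$ be its positive and negative parts, both nonnegative. For a vector $w$, let $w(S)=\sum_{e\in S}w_e$.

The random set $R(x)$ contains each $e$ independently with probability $x_e$. The multilinear extension $F(x)=\mathbb E f(R(x))$ satisfies $\partial_eF(x)=\mathbb E\,\partial_ef(R(x))$, and all its second partial derivatives are nonpositive.

Let $P$ be the matroid polytope. Pipage rounding [16] converts $x\in P$, in polynomial time, into an independent set of expected value at least $F(x)$.

**Lemma 1.** *Suppose a random set $X$ contains each element of $O$ with probability at least $1-s$, and each other element with probability at most $s'$. Then $\mathbb Ef(X)\ge(1-s-s')f(O)$.*

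*Proof.* As in [2], convexity of the Lovász extension gives $\mathbb Ef(X)\ge\int_0^1f(\{e:\Pr[e\in X]\ge r\})\,dr$. For $s'<r<1-s$ the set in the integrand is $O$. ∎

**Lemma 2.** *Let $x\in[0,1]^V$.*

*(a) If $x\le cz$ with $z\in P$ and $c\ge1$, then $F(x)\le c\cdot\mathrm{OPT}$.*

*(b) If $\|x\|_\infty<1$, then $\sum_e\mathbb E(\partial_ef(R(x)))^-\le F(x)/(1-\|x\|_\infty)$.*

*Proof.* The function $F$ is nonnegative and concave along nonnegative directions. Hence $F(x)\le cF(x/c)$, which gives (a).

For (b), add to a set $R$ all elements of negative marginal value. Nonnegativity and submodularity give $\sum_{e\notin R}f(e\mid R)^-\le f(R)$. Now take expectations, noting that $\partial_ef(R(x))$ is independent of the event $e\notin R(x)$. ∎

**Matroids.** Let $B$ be independent and let $w\ge0$ be a weight vector. An element $e$ is *dominated* by $(B,w)$ if it is spanned by $\{b\in B:w_b\ge w_e\}$. A greedy maximum-weight base of a set dominates every element of that set.

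**Lemma 3.** *Let $O_1,O_2$ be disjoint sets with independent union, and suppose $(B,w)$ dominates every element of $O_1$. Then some $B'\subseteq B\setminus O_2$ has $O_2\cup B'$ independent and $w(B')\ge w(O_1)$.*

*Proof.* Contract $O_2$, and let $B'$ be a greedy maximum-weight base of $B\setminus O_2$. For each $s>0$, the elements of $O_1$ of weight at least $s$ are independent. They are spanned by the elements of $B'$ of weight at least $s$, so $B'$ has at least as many such elements. Integrate over $s$. ∎

## 2 A Linear Certificate for Any Attainable Ratio

Fix an attainable ratio $\alpha\le1$, and fix $\varepsilon$ with $1/\varepsilon\ge10$ an integer. Given an integer $J\ge1$, set

$$\gamma=1-\varepsilon,\qquad p_j=\gamma^j,\qquad \bar y=2(J+1)/\varepsilon,\qquad\kappa=\varepsilon/\bar y,\qquad Y=3/\kappa .$$

**Templates.** We first consider idealized instances with a bounded number of variables. The elements form groups $0,\dots,J$.

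In group $j\ge1$, a $p_j$ fraction of the elements is optimal. The variables $a_j$ and $b_j$ are the fractions chosen of the optimal and of the other elements. In group $0$, optimal elements are vanishingly rare. The variable $u$ is the fraction chosen of them, and $y$ is the amount chosen of the others, in the same units.

Let $\Omega=[0,1]^J\times[0,1]^J\times[0,Y]\times[0,1]$, with points $v=(a,b,y,u)$. The optimum is $v^*=(\mathbf 1,\mathbf 0,0,1)$. Given a bound $\Lambda$, a *template* is a smooth function $\Phi$ on $\Omega$ such that:

- (T1) $\Phi\ge0$, and all its second partial derivatives, pure and mixed, are nonpositive;
- (T2) $\Phi$ and its first and second partial derivatives are at most $\Lambda$ in absolute value;
- (T3) $\Phi(v^*)\le2$, $\ \partial_u\Phi\le2$, and $\partial_y\Phi\ge-\kappa$.

Templates form a convex set. A point $q=(t,t,y,0)$ is *balanced*. At a balanced point we define the *tests*

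$$\Delta_j(q)=\big((1-p_j)\partial_{a_j}-p_j\partial_{b_j}\big)\Phi(q)\quad(1\le j\le J),\qquad\Delta_0(q)=(\partial_u-\partial_y)\Phi(q).$$

They measure how much optimal elements stand out from the rest of their group.

A *budget region* $\mathcal Q$ is a set of balanced points. For matroids it is $\{t_j\le p_j\ \forall j,\ y\le1\}$. For cardinality constraints it is any of the finitely many sets

$$\Big\{\mu_0y+\sum_{j\ge1}\mu_jt_j/p_j\le1+\varepsilon\Big\},$$

where $\mu_0,\dots,\mu_J$ are positive multiples of $\varepsilon/(J+1)$ with sum at most $1+\varepsilon$. In all cases $y\le\bar y$ on $\mathcal Q$.

The following lemma is the only place where attainability is used. We prove it in Appendix A.

**Lemma 4.** *There is $\eta=\eta(\varepsilon,J,\Lambda)>0$ with the following property. Suppose that a template $\Phi$ satisfies $\Delta_0\le\eta$ and $|\Delta_j|\le\eta$ for all $j\ge1$, at every balanced point. Then, for every budget region $\mathcal Q$,*

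$$\max_{q\in\mathcal Q}\Phi(q)\ge\alpha\Phi(v^*)-6\varepsilon .$$

**Lemma 5.** *Let $K=4/\eta$. For every budget region $\mathcal Q$ there is a finitely supported distribution over tuples $(q,q',j,s)$ such that every template satisfies*

$$\mathbb E\,\Phi(q)\ \ge\ \alpha\Phi(v^*)-K\,\mathbb E[s\Delta_j(q')]-7\varepsilon .$$

*Here $q\in\mathcal Q$, the point $q'$ is balanced, $0\le j\le J$, and $s\in\{-1,0,1\}$, with $s\ge0$ when $j=0$.*

*Proof.* By (T2), all templates and their tests have a common Lipschitz constant. Choose a finite grid of balanced points such that rounding down to the grid changes $\Phi$ by at most $\varepsilon$ and each test by at most $\eta/2$. Rounding down preserves membership in $\mathcal Q$.

Consider the game in which one player picks a tuple with $q,q'$ on the grid, the other picks a template, and the payoff is

$$\Phi(q)+Ks\Delta_j(q')-\alpha\Phi(v^*).$$

Fix a template. If some allowed choice has $s\Delta_j(q')>\eta/2$, its payoff is nonnegative, since $\Phi(v^*)\le2$. Otherwise Lemma 4 applies, and a tuple with $s=0$ has payoff at least $-7\varepsilon$.

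There are finitely many tuples, the payoff is linear in $\Phi$, and templates form a convex set. The minimax theorem therefore gives the distribution. ∎

**From instances to templates.** Scale $f$ so that every independent set has value at most $1$. Let $z\in P$, let $O$ be independent, and put $o=\mathbf 1_O$. For a small $\theta<p_J$, define

$$V_0=\{e:z_e\le\theta\},\qquad V_j=\{e:p_j<z_e\le p_{j-1}\}\quad(1\le j\le J).$$

The elements with $\theta<z_e\le p_J$ form the *gap*.

Let $\lambda$ be random, with a fixed smooth density $\varrho$ supported in $[0,\varepsilon p_J]$. Define the point $x(v,\lambda)$ by

$$x_e=\begin{cases}\gamma^2\big[(b_j+\lambda)z_e/p_j+(a_j-b_j)o_e\big]&e\in V_j,\ j\ge1,\\ \gamma^2\big[(y+\lambda)z_e+u\,o_e\big]&e\in V_0,\\0&e\text{ in the gap.}\end{cases}$$

Set $\Phi_u(a,b,y)=\mathbb E_\lambda F(x(a,b,y,u,\lambda))$ for $u\in\{0,1\}$, and let $\Phi=(1-u)\Phi_0+u\Phi_1$.

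At a balanced point $q$, the vector $x(q,\lambda)$ does not depend on $O$. We write $R_q=R(x(q,\lambda))$. Finally, let $M=2/p_J+Y+2$.

**Lemma 6.** *There is $\Lambda=\Lambda(\varepsilon,J)$ such that $\Phi$ is a template whenever $(Y+1)\theta\le\varepsilon$ and $\theta M/\varepsilon^2\le\kappa$. Moreover:*

*(a) $\Phi(v^*)\ge(1-3\varepsilon)f(O\setminus\mathrm{gap})$.*

*(b) $\Delta_j(q)=\gamma^2\sum_{e\in V_j}\mathbb E[\partial_ef(R_q)](o_e-z_e)$ for $j\ge1$. For $j=0$ the same holds with "$\le$".*

*(c) There is a budget region $\mathcal Q$, computable from $z$, such that $x(q,\lambda)\in P$ for all $q\in\mathcal Q$.*

*Proof.* The map $v\mapsto x$ is affine with nonnegative coefficients, because $z_e/p_j>1$ on $V_j$. Its coordinates lie in $[0,\gamma(1+\varepsilon)]=[0,1-\varepsilon^2]$. Hence $\Phi_0$ and $\Phi_1$ are nonnegative polynomials with nonpositive second partial derivatives, and $\Phi_1-\Phi_0$ is nonincreasing. This gives (T1).

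Since $x\le(M-1)z+o$, Lemma 2 gives

$$F(x)\le M,\qquad\sum_e\mathbb E(\partial_ef(R(x)))^-\le M/\varepsilon^2.\tag{1}$$

Moving $(a,b,y)$ in the all-ones direction is the same as shifting $\lambda$. The second derivative of $\Phi_u$ in this direction is therefore $\int\varrho''(\lambda)F(x)\,d\lambda$, which has absolute value at most $M\|\varrho''\|_1$. This derivative is the sum of all Hessian entries, and those entries have the same sign. So each of them obeys the same bound.

Bounds on the values and on the Hessians of $\Phi_0,\Phi_1$ also bound their gradients, by the mean value theorem. This gives (T2), with $\Lambda$ independent of $\theta$.

When $b=\mathbf 0$ and $y=0$ we have $x\le\varepsilon z+o$, so $F(x)\le2$. Thus $\Phi(v^*)\le2$ and $\partial_u\Phi\le\Phi_1(\mathbf 0,\mathbf 0,0)\le2$. By (1), $\partial_y\Phi\ge-\theta M/\varepsilon^2\ge-\kappa$. This gives (T3).

At $v^*$, the coordinates of $x$ are at least $1-2\varepsilon$ on $O\setminus\mathrm{gap}$ and at most $\varepsilon$ elsewhere. Lemma 1 gives (a).

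Part (b) is the chain rule. For $j=0$ we also use that $F(x)$ is concave in $u$, so $\Phi_1-\Phi_0$ is at most its expected derivative at $u=0$.

For (c) with matroids, $q\in\mathcal Q$ implies $x\le\gamma^2(1+\varepsilon)z\le z$. With a cardinality constraint, let $\mu_j$ be the least positive multiple of $\varepsilon/(J+1)$ that is at least $z(V_j)/k$. Then $\sum_ex_e\le\gamma^2(1+2\varepsilon)k\le k$. ∎

We can now state the certificate for an arbitrary instance. In it, $\mathrm{OPT}$ may be any upper bound on the values of independent sets, and $w_e=f(e\mid\emptyset)^+$.

**Theorem 7.** *There is a constant $c=c(\varepsilon)\ge1$ such that each $z\in P$ has an associated random point $X(z)\in P$ and vectors $G(z),U(z)\in\mathbb R^V$ with the following properties.*

*(a) For every independent set $O$,*

$$\mathbb EF(X(z))\ \ge\ \alpha f(O)-\langle G(z),\mathbf 1_O-z\rangle-13\varepsilon\,\mathrm{OPT}.$$

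*(b) $G_e(z)=U_e(z)$ whenever $z_e=0$, and $\|G(z)-U(z)\|_1\le c\,(\mathrm{OPT}+\langle w,z\rangle)$.*

*(c) $U_e(z)=\mathbb E[\chi\cdot(\partial_ef(R))^+]$ for all $e$, where $R=R(x)$ for a random $x\le cz$. The random coefficient $\chi$ lies in a finite subset of $[0,c]$ that depends only on $\varepsilon$.*

*(d) The point $X(z)$ is supported within the support of $z$. We can sample $X(z)$, the pair $(\chi,R)$, and an unbiased estimate $\hat G$ of $G(z)$ with $|\hat G_e|\le c|\partial_ef(R)|$, all in polynomial time.*

*Proof.* Scale so that $\mathrm{OPT}=1$. For each $J$, choose in this order:

1. $\Lambda$, from Lemma 6;
2. $K$ and the distributions, from Lemma 5;
3. $\theta=\theta(J)$, satisfying the conditions of Lemma 6 and $K\theta M/\varepsilon^2\le\varepsilon$.

Let $J_1=1$, and choose $J_{i+1}$ so that $p_{J_{i+1}}\le\theta(J_i)$. The gaps belonging to $J_1,\dots,J_{1/\varepsilon}$ are disjoint.

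Draw $J$ uniformly from these $1/\varepsilon$ values. Then draw $(q,q',j,s)$ from the distribution for the region in Lemma 6(c). Let $X(z)=x(q,\lambda)$, $R=R_{q'}$, and $\chi=\gamma^2Ks\cdot\mathbf 1[j=0]$. Define

$$\hat G_e=\gamma^2Ks\cdot\mathbf 1[e\in V_j]\cdot\begin{cases}\partial_ef(R)&j\ge1,\\(\partial_ef(R))^+&j=0,\end{cases}\qquad G(z)=\mathbb E\,\hat G .$$

Define $U$ by (c). Then (c) and (d) hold.

Taking positive parts on $V_0$ changes the bound in Lemma 6(b) only slightly. For every $q'$, by (1),

$$\Delta_0(q')\le\gamma^2\sum_{e\in V_0}\mathbb E[(\partial_ef(R_{q'}))^+](o_e-z_e)+\theta M/\varepsilon^2 .$$

Since $s\ge0$ when $j=0$, we get $\mathbb E[Ks\Delta_j(q')]\le\langle G(z),o-z\rangle+\varepsilon$.

Each element lies in the gap with probability at most $\varepsilon$. Lemmas 1 and 6(a) thus give $\mathbb E\,\Phi(v^*)\ge(1-4\varepsilon)f(O)$. Lemma 5 now yields (a).

For (b), let $\theta_*$ be the smallest $\theta(J_i)$. An element with $z_e\le\theta_*$ always lies in $V_0$, so $G_e=U_e$. Over the other elements, the positive parts of $\partial_ef(R)$ sum to at most $\sum_{z_e>\theta_*}w_e\le\langle w,z\rangle/\theta_*$. Their negative parts are bounded in expectation by (1). ∎

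## 3 A Distributed Algorithm with the Optimal Ratio

We add $k$ dummy elements of zero marginal value. A set is independent if it has size at most $k$ and its non-dummy part is independent. Call the resulting matroid $\mathcal M$. The optimum is unchanged, and every independent set extends to a base using dummies. If the constraint is a cardinality constraint, so are $\mathcal M$ and its contractions.

**Algorithm.** Each element is sent to a central machine independently with probability $\rho=\min\{1,\sqrt{k/n}\,\ln n\}$. This sample and the dummies form the initial *pool* $C$. We then run $1/\varepsilon$ phases, with parameters

$$L=\lceil c/\varepsilon^2\rceil,\qquad N=\Theta(c^2\varepsilon^{-4}\log n),\qquad T=\Theta(c^2\varepsilon^{-2}kn^3).$$

In each phase, the central machine performs the following steps.

1. Start with $A=\emptyset$. Repeat $\lfloor\varepsilon k\rfloor$ times: find a maximum-weight base of $\mathcal M/A$ within $C$ for the weights $f(e\mid A)$, and add a uniformly random element of it to $A$. (This is the residual random greedy algorithm of [6], stopped early.) Let $f_A(S)=f(A\cup S)$ and $w_e=f(e\mid A)^+$. From here on, work with $f_A$ and $\mathcal M/A$, and apply Theorem 7 to them.
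2. Let $P_C$ be the polytope of $\mathcal M/A$ restricted to $C$. Run $T$ steps of projected gradient ascent on $P_C$, starting from $z_1=0$. At $z_\tau$, use a fresh estimate $\hat G$ of $G(z_\tau)$.
3. Choose $\tau$ uniformly and round $X(z_\tau)$ to an independent set $S$. Record the candidate $A\cup S$.
4. Draw $N$ independent pairs $(\chi_i,R_i)$ as in Theorem 7(c), each at a uniformly random iterate. Set $\tilde U_e=\frac1N\sum_i\chi_i(\partial_ef_A(R_i))^+$.
5. Let $B_0$ be a greedy base of $C\setminus A$ for the weights $w$. For $l=1,\dots,L$, let $B_l$ be a greedy base of $C\setminus(A\cup B_1\cup\dots\cup B_{l-1})$ for the weights $\tilde U$.
6. Broadcast the *summary*, which consists of $A$, the pairs $(\chi_i,R_i)$, and $B_0,\dots,B_L$.

An element outside $A\cup B_0\cup\dots\cup B_L$ is a *violator* if it fails to be dominated, in $\mathcal M/A$, by at least one of

$$(B_0,w),\ (B_1,\tilde U),\ \dots,\ (B_L,\tilde U).$$

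This can be checked from the summary alone. The machines send their violators to the central machine, which adds them to $C$. After the last phase we return the best candidate, with dummies removed.

**Analysis.** We first bound the communication. We then show that a phase competes with every solution that avoids its violators.

**Lemma 8.** *With high probability, every summary has size $O_\varepsilon(k\log n)$ and every phase has $O_\varepsilon(\sqrt{nk}\log n)$ violators.*

*Proof.* Given the points from which the sets $R_i$ are drawn, $\sum_i|R_i|$ is a sum of independent indicators with mean at most $ckN$. A Chernoff bound gives the first claim.

There are $\exp(O_\varepsilon(k\log^2n))$ summaries of this size, and each determines a set of violators. The initial sample misses a fixed set of size $h$ with probability at most $e^{-\rho h}$. By a union bound, with high probability it meets every such violator set of size greater than $O_\varepsilon(k\log^2n/\rho)$. But by Step 5, the pool never contains a violator of the current summary. ∎

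Fix a base $O$ of $\mathcal M$ with $f(O)=\mathrm{OPT}$.

**Lemma 9.** *Condition on the pool at the start of a phase. Then $\mathbb E\,w(B_0)\le\mathrm{OPT}/\varepsilon$, and each element lies in $A$ with probability at most $\varepsilon$. There is also a random set $O_A\subseteq O$, independent in $\mathcal M/A$, that contains each element of $O$ with probability at least $1-\varepsilon$.*

*Proof.* Because of the dummies, each base found in Step 1 has the largest total positive marginal value of any subset of $C$ independent in $\mathcal M/A$. This value is nonincreasing as $A$ grows, and for the final $A$ it equals $w(B_0)$.

Imagine one more iteration. Each of the $\lfloor\varepsilon k\rfloor+1\ge\varepsilon k$ iterations gains at least $\mathbb E\,w(B_0)/k$ in expectation. The total gain is at most $\mathrm{OPT}$, which proves the first claim.

When $|A|=i$, a given element is added with probability at most $1/(k-i)$. So it is never added with probability at least $1-\lfloor\varepsilon k\rfloor/k$.

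Start with $O_A=O$, and keep $O_A$ a base of $\mathcal M/A$ as follows. By Brualdi's theorem [4], there is a bijection $\pi$ from the current maximum-weight base to $O_A$, fixing their common elements, such that each $O_A-\pi(e)+e$ is a base. When $e$ is added to $A$, delete $\pi(e)$ from $O_A$. Each deletion is uniformly random, which proves the last claim. ∎

**Lemma 10.** *Let $O'$ be any set that is independent in $\mathcal M/A$ and contains no violator. It may depend on all the randomness of the phase. Then*

$$\mathbb E f(A\cup S)\ \ge\ \alpha\,\mathbb Ef(A\cup O')-18\varepsilon\,\mathrm{OPT}.$$

*Proof.* Let $\bar G$ and $\bar U$ be the averages of $G(z_\tau)$ and $U(z_\tau)$ over $\tau$. Let $\bar g$ be the average of $\langle G(z_\tau),z_\tau\rangle$. Theorem 7(a) holds for all independent sets simultaneously. It therefore suffices to show that $\mathbb E[\bar G(O')-\bar g]\le5\varepsilon\,\mathrm{OPT}$.

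*Solutions inside the pool.* Let $\nu\le\mathrm{OPT}$ be the largest value of $f_A$ on the empty set and on the independent singletons in $C$. We may ignore loops. On the remaining coordinates in $C$, submodularity gives $\|\hat G\|_2\le\Gamma:=O(cn^{3/2}\nu)$.

With step size $\sqrt k/(\Gamma\sqrt T)$, gradient ascent has average regret at most $\Gamma\sqrt{k/T}$ against every point of $P_C$, for the vectors $\hat G$ [17]. The estimation errors are martingale differences, so their average has expected Euclidean norm at most $\Gamma/\sqrt T$. Points of $P_C$ have norm at most $\sqrt k$. Hence

$$\mathbb E\Big[\max_{z\in P_C}\langle\bar G,z\rangle-\bar g\Big]\le2\Gamma\sqrt{k/T}\le\varepsilon\,\mathrm{OPT}.\tag{2}$$

*Elements outside the pool.* Let $O_1=O'\setminus C$ and $O_2=O'\cap C$. Every element of $O_1$ is dominated by all $L+1$ weighted bases. Lemma 3 gives $w(O_1)\le w(B_0)$. It also gives disjoint sets $B'_l\subseteq B_l\setminus O_2$, for $l=1,\dots,L$, with $O_2\cup B_l'$ independent and $\tilde U(B'_l)\ge\tilde U(O_1)$.

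Each term in the average $\tilde U_e$ lies in $[0,cw_e]$ and has mean $\bar U_e$. Let

$$\xi=\max_{e:\,w_e>0}|\tilde U_e-\bar U_e|/w_e .$$

Conditioned on Steps 1 and 2, Hoeffding's maximal inequality gives $\mathbb E\,\xi\le\varepsilon^2$.

All iterates vanish on $O_1$, and $w(B_l')\le w(B_0)$. So Theorem 7(b) gives

$$\bar G(O_1)=\bar U(O_1)\le\tilde U(O_1)+\xi w(B_0)\le\bar U(B'_l)+2\xi w(B_0).$$

Since $\langle w,z_\tau\rangle\le w(B_0)$, it also gives $\|\bar G-\bar U\|_1\le c(\mathrm{OPT}+w(B_0))$. Averaging over the disjoint sets $B'_l$, we obtain

$$\bar G(O')\le\frac1L\sum_{l=1}^L\bar G(O_2\cup B_l')+2\xi w(B_0)+\frac cL\big(\mathrm{OPT}+w(B_0)\big).$$

The first term is at most $\max_{z\in P_C}\langle\bar G,z\rangle$. By Lemma 9, the other two terms have total expectation at most $4\varepsilon\,\mathrm{OPT}$. Now apply (2). ∎

Combining these lemmas gives our main theorem.

**Theorem 11.** *Consider nonnegative submodular maximization under a cardinality constraint, or under an arbitrary matroid constraint. Let $\alpha^*$ be the supremum of the attainable ratios for that class. For every $\varepsilon>0$ there is a polynomial-time MapReduce algorithm that achieves ratio $\alpha^*-\varepsilon$ in expectation in $O(1/\varepsilon)$ rounds.*

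*The data may be partitioned arbitrarily among $O(\sqrt{n/k})$ machines holding $O(\sqrt{nk})$ elements each. With high probability, the memory per machine and the total communication are $O_\varepsilon(\sqrt{nk}\log n)$.*

*Proof.* Take an attainable $\alpha\ge\alpha^*-\varepsilon$. Choose a phase uniformly at random, and let $O'$ be its set $O_A$ with its violators removed.

An element is a violator in at most one phase, since it then joins the pool. So it is a violator in the chosen phase with probability at most $\varepsilon$. By Lemma 9, the set $A\cup O'$ contains each element of $O$ with probability at least $1-2\varepsilon$, and each other element with probability at most $\varepsilon$. Lemma 1 gives

$$\mathbb Ef(A\cup O')\ge(1-3\varepsilon)\mathrm{OPT}.$$

By Lemma 10, the best candidate has expected value at least $(\alpha^*-22\varepsilon)\mathrm{OPT}$. Rescale $\varepsilon$.

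Each phase takes two rounds, and Lemma 8 bounds the memory and communication. Euclidean projection onto a matroid polytope takes polynomial time [11]; the other steps are greedy computations, sampling and rounding. ∎

The algorithm of [5] evaluates $F$ and its gradient only at points of $P$, so the sets it queries have expected size $O(k)$. Thus $\alpha^*\ge0.401$ for both classes.

**Corollary 12.** *Non-monotone submodular maximization under any matroid constraint has a polynomial-time $(0.401-\varepsilon)$-approximation in $O(1/\varepsilon)$ MapReduce rounds. Any better sequential ratio, obtained with polynomially many queries of size $n^{1-\Omega(1)}$, transfers in the same way.*

## 4 Two Rounds for a Cardinality Constraint

Under a cardinality constraint, a simple two-round algorithm already matches the $1/e$ that the framework of [3] reaches in $O(1/\varepsilon)$ rounds.

**Algorithm.** Sample each element with probability $\rho=\sqrt{k/n}$ and, as in [13], give the sample $\Sigma$ to every machine. Let $\mathrm{Greedy}$ add at most $k$ elements of positive gain, breaking ties in a fixed order. Let $S=\mathrm{Greedy}(\Sigma)$, and let $S_j$ consist of its first $\min\{j,|S|\}$ elements.

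The central machine receives the set

$$C=\{e:e\in\mathrm{Greedy}(\Sigma+e)\}.$$

For each $j=0,\dots,k$, it works with the function $g=f(S_j\cup\cdot)$ on $C$ and the budget $b=k-j$. If $b\ge2$, it runs $b-1$ steps of Random Greedy [6]. Otherwise it searches exhaustively. It returns the best solution found, including the prefix $S_j$.

**Analysis.** For every set $O_2\subseteq C$ of size at most $b$, the analysis in [6] shows that the iterates of Random Greedy satisfy

$$\mathbb Eg(T_i)\ge(1-\tfrac1b)\,\mathbb Eg(T_{i-1})+\tfrac1b(1-\tfrac1b)^{i-1}g(O_2).$$

Solving the recurrence gives

$$\mathbb Eg(T_{b-1})\ge(1-\tfrac1b)^{b-1}\big(g(O_2)+g(\emptyset)\big)\ge\tfrac1e\big(g(O_2)+g(\emptyset)\big).\tag{3}$$

Exhaustive search satisfies the final bound too.

**Theorem 13.** *This algorithm achieves ratio $(1-\sqrt{k/n})/e$ in expectation, and $\mathbb E|C|\le\sqrt{nk}$.*

*Proof.* We have $\rho\,\mathbb E|C|=\mathbb E|S|\le k$, which gives the size bound.

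Let $O$ be optimal, and put $O_2=O\cap C$, $O_1=O\setminus C$ and $j=|O_1|$. Greedy passes over every element of $O_1$. If $j\le|S|$, each such element has marginal value over $S_j$ at most each of the first $j$ greedy gains. If $j>|S|$, those marginal values are nonpositive. In both cases $\sum_{e\in O_1}f(e\mid S_j)\le f(S_j)$. Therefore

$$f(S_j\cup O_2)+f(S_j)\ge f(S_j\cup O).$$

Since $S_j\subseteq\Sigma$, Lemma 1 gives $\mathbb Ef(S_j\cup O)\ge(1-\rho)\mathrm{OPT}$. Now apply (3). ∎

## References

[1] *The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints.* arXiv:2612.50790.

[2] R. Barbosa, A. Ene, H. L. Nguyen, J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. ICML 2015.

[3] R. Barbosa, A. Ene, H. L. Nguyen, J. Ward. A new framework for distributed submodular maximization. FOCS 2016.

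[4] R. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.

[5] N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC 2024.

[6] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.

[7] Y. Chen, T. Dey, A. Kuhnle. Scalable distributed algorithms for size-constrained submodular maximization in the MapReduce and adaptive complexity models. arXiv:2206.09563.

[8] M. Feldman, A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[10] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.

[11] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European J. Oper. Res.*, 1991.

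[12] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA 2013.

[13] P. Liu, J. Vondrák. Submodular optimization in the MapReduce model. SOSA 2019.

[14] V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC 2015.

[15] B. Mirzasoleiman, A. Karbasi, R. Sarkar, A. Krause. Distributed submodular maximization: Identifying representative elements in massive data. NIPS 2013.

[16] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Hard Instances from Templates

We prove Lemma 4 by modifying $\Phi$ so that small queries reveal nothing about the optimum. The cutoff in Step 1 follows [10, 16]. Steps 2 and 3 handle group $0$, for which we have only a one-sided test.

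For $v=(a,b,y,u)$, write

$$t_j=p_ja_j+(1-p_j)b_j,\qquad d=a-b,\qquad\bar v=(t,t,y,u).$$

Norms are Euclidean. In Step 1, implicit constants depend only on $\varepsilon$, $J$ and $\Lambda$.

**Step 1: hiding $d$.** Let $H(v)=\Phi(v)-\Phi(\bar v)$ and $r=\|(d,u)\|$. At the balanced point $(t,t,y,0)$ we have

$$H=0,\qquad\partial_{a_j}H=-\partial_{b_j}H=\Delta_j,\qquad\partial_yH=\partial_uH=0 .$$

This point is within distance $r$ of $v$. So (T2) gives $\|\nabla H(v)\|=O(\eta+r)$ and $|H(v)|=O((\eta+r)r)$.

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a large $\ell$, set $\eta=e^{-\ell}$ and $\varphi(v)=\zeta(1+(\ln r)/\ell)$. Then $\varphi=0$ for $r\le\eta$ and $\varphi=1$ for $r\ge1$. Its first derivatives are $O(1/(\ell r))$, and its second derivatives are $O(1/(\ell r^2))$.

With $W=Y+J+1$, define

$$\Psi_1(v)=\Phi(\bar v)+\varphi(v)H(v)+2\kappa y(2-u)+\kappa\Big(1-\frac{(y+u+\sum_jt_j)^2}{W^2}\Big).$$

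The map $v\mapsto\bar v$ has nonnegative coefficients, so $\Phi(\bar v)$ has nonpositive second partial derivatives. A second partial derivative of $\Phi(\bar v)+\varphi H$ is a convex combination of nonpositive numbers, plus terms involving derivatives of $\varphi$. These terms total $O(1/\ell)$.

The last summand of $\Psi_1$ has all second partial derivatives at most $-2c_0$, where $c_0=\kappa\min\{p_J,\varepsilon\}^2/W^2$. Choosing $\ell$ large, with $\eta\le\kappa$, gives the following.

- (i) $\Psi_1\ge0$, and all its second partial derivatives are at most $-c_0$.
- (ii) $\partial_y\Psi_1\ge-\kappa+2\kappa-2\kappa/W\ge0$. Here we use (T3) and the fact that $\varphi$ does not depend on $y$.
- (iii) If $y\ge Y-2$, then $\partial_u\Psi_1\le2+O(1/\ell)-2\kappa y\le-1$.
- (iv) If $\|d\|<\eta$ and $u=0$, then $\Psi_1$ depends only on $(t,y)$, and $(\partial_u-\partial_y)\Psi_1\le\eta-4\kappa\le-\kappa$.
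- (v) $\Psi_1(v^*)\ge\Phi(v^*)$, and $\Psi_1(q)\le\Phi(q)+5\varepsilon$ for all $q\in\mathcal Q$.

**Step 2: allowing unbounded $y$.** Let $h:[0,\infty)\to[0,Y]$ be smooth, concave and nondecreasing, with $h(y)=y$ on $[0,Y-1]$. Put

$$\Psi_2(a,b,y,u)=\Psi_1(a,b,h(y),u).$$

By (i) and (ii), $\Psi_2$ is bounded and nonnegative, with nonpositive second partial derivatives.

Let $D(a,b,y)=(\partial_u-\partial_y)\Psi_2(a,b,y,0)$. By (ii)–(iv),

$$D\le-\kappa\quad\text{whenever }\|d\|<\eta\text{ or }y\ge Y-2.\tag{4}$$

**Step 3: hiding $u$.** Fix a smooth function $\psi$ with $0\le\psi'\le1$, with $\psi(s)\ge\max\{s,0\}$, and with $\psi(s)=0$ for $s\le-\kappa$. For a small $\sigma\in(0,1/2]$, which may depend on $\Phi$, let $\hat u=\min\{u,\sigma\}$. Define

$$m(a,b,y)=\psi\big(D(a,b,y+\sigma)\big),\qquad\Psi(v)=\Psi_2(a,b,\,y+\hat u,\,u-\hat u)+\hat u\,m(a,b,y).$$

Thus the first few optimal elements of group $0$ behave like ordinary ones, apart from the correction $m$.

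We claim that every partial derivative of $\Psi$ is nonincreasing in every variable. We check the kink at $u=\sigma$ and then the two smooth pieces.

- Across $u=\sigma$, only $\partial_u\Psi$ can jump. It changes by $D-\psi(D)\le0$, where $D$ is evaluated at $(a,b,y+\sigma)$.
- Where $y\ge Y-2$, we have $m=0$ by (4). Each piece is then $\Psi_2$ composed with an affine map with nonnegative coefficients.
- Where $y\le Y-2$, we have $\Psi_2=\Psi_1$ at all the points involved, so (i) applies. The term $\hat u\,m$ contributes $O(\sigma)$ to every second partial derivative, except $\partial_u\partial_i\Psi$ for $u<\sigma$ and a variable $i\ne u$. That derivative equals
$$(1-\psi')\,\partial_y\partial_i\Psi_1+\psi'\,\partial_u\partial_i\Psi_1+O(\sigma),$$
with the derivatives of $\Psi_1$ taken at $(a,b,y+\sigma,0)$. So all second partial derivatives are at most $-c_0+O(\sigma)$, which is negative for small $\sigma$.

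This proves the claim. The function $\Psi$ is bounded and nonnegative, and for small $\sigma$ we have $\Psi(v^*)\ge\Phi(v^*)-\varepsilon$. Finally, by (iv) and (4),

$$\Psi(v)=\Psi_2(t,t,y+u,0)\quad\text{whenever }\|d\|<\eta\text{ and }u\le\sigma.\tag{5}$$

**Step 4: the instance.** For matroids, set all $\mu_j=1$. For cardinality constraints, use the values $\mu_j$ that define $\mathcal Q$. Let $N$ tend to infinity through integers for which all the sizes below are integral.

For $j\ge1$, group $j$ has $\mu_jN/p_j$ elements. Group $0$ contains the rest of the ground set. In each group $j\ge0$, mark $\mu_jN$ elements uniformly at random.

For matroids, the constraint allows $N$ elements from each group. For cardinality constraints, it allows $(1+\varepsilon)N$ elements in total. In both cases the set of all marked elements is feasible.

Let $\delta$ be the parameter of an algorithm that attains $\alpha$. Choose $n=\mathrm{poly}(N)$ so large that $k\le n^\delta$ and group $0$ contains at least $n/2$ elements.

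Given a set $X$, let $a_j$ and $b_j$ be the fractions of the marked and unmarked elements of group $j$ that lie in $X$. Let $u$ and $y$ be the numbers of marked and unmarked elements of group $0$ in $X$, each divided by $\mu_0N$. Define

$$f(X)=\Psi(a,b,y,u),\qquad f_0(X)=\Psi_2(t,t,y+u,0).$$

Both functions are nonnegative and submodular. The optimum of $f$ is at least $\Phi(v^*)-\varepsilon$. The function $f_0$ does not depend on the marking. By (v), its value on every feasible set is at most $\max_{\mathcal Q}\Phi+5\varepsilon$.

Fix a set $X$ with $|X|\le n^{1-\delta}$. Over the random marking, $\mathbb E\,d=0$ and $\mathbb E\,u\le2n^{-\delta}$. By Hoeffding's inequality for sampling without replacement [9], the conditions of (5) hold with probability $1-e^{-\Omega(N)}$. When they hold, $f(X)=f_0(X)$.

Now run the algorithm on $f_0$. Its queries and its output are $\mathrm{poly}(N)$ sets of size at most $n^{1-\delta}$, chosen independently of the marking. With probability $1-o(1)$, the functions $f$ and $f_0$ agree on all of them. In that event, the run on $f$ is identical and its output has the same value. Since $\Psi$ is bounded,

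$$\alpha\big(\Phi(v^*)-\varepsilon\big)\le\max_{q\in\mathcal Q}\Phi(q)+5\varepsilon+o(1).$$

Letting $N\to\infty$ proves Lemma 4. ∎
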